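\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\ev}{\approx^{\mathcal E}}
\newcommand{\eps}{\varepsilon}

\title{A Simple, Unconditional Proof of the Model Ownership Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canetti, Goldwasser and Zamir showed that a class of black-box classifiers has
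an unremovable proof of ownership exactly when it is not approximately
self-correctable. Their proof uses a pseudorandom generator, a correlation
intractable hash function, and a case analysis of the thief.

We give a short, elementary proof that needs no cryptographic assumption. The
owner views her model as a matrix and overwrites a secret random submatrix with
a public random pattern. Soundness becomes a counting argument, and
unremovability comes down to one identity. The argument also sharpens the
theorem: a thief with error $\eps$ yields a corrector with error
$\eps+1/\poly$ rather than $3\eps+1/\poly$, so the two sides of the dichotomy
meet.
\end{abstract}

\tableofcontents

\section{Introduction}

A trained model is expensive to produce and cheap to copy. When can its owner
convince a judge that a suspect model was derived from hers, even though a
thief has tried to hide the connection?

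Canetti, Goldwasser and Zamir~\cite{CGZ} cast this question as a game. After
public parameters are drawn, the owner turns her model $M$ into a marked model
$M'$ and keeps a witness $w$. The thief uses $M'$ as a black box to build a
model $M''$. The judge is handed $w$ and queries $M''$. There are three
requirements.

(1) \emph{Quality preservation}: it is hard to find an input on which $M'$ and
$M$ differ.

(2) \emph{Soundness}: nobody can claim a model that was fixed before the public
parameters.

(3) \emph{Unremovability}: if $M''$ stays close to $M'$, the judge accepts.

A thief who can self-correct $M'$ erases any mark. The main theorem
of~\cite{CGZ} is the converse: assuming correlation intractable hash functions,
there is one scheme whose every successful thief yields a self-corrector. We
give a simpler proof of this dichotomy. It is unconditional, treats all error
levels at once, and uses nothing beyond a standard concentration inequality.
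Two quantifiers in the definitions of~\cite{CGZ} have to be pinned down for the
dichotomy to hold. We do so in Section~\ref{sec:defs}, and show in
Section~\ref{sec:discuss} why this is needed.

\subsection{Our techniques}

Cryptography does two jobs in~\cite{CGZ}. A pseudorandom generator hides the
marked inputs, called \emph{triggers}. A hash function stops a false claimant
from searching for a witness that happens to fit someone else's model. We
observe that counting can do both jobs.

No false witness even exists if witnesses are much shorter than the public
random string that they must match. As for hiding, the thief's model has no
memory between queries, so it is enough that \emph{one} trigger reveals no
other. A random $m\times m$ submatrix has both properties. For $d$-bit inputs it
is described by $md$ bits but has $m^2$ entries, and any two entries differ in
their row or in their column.

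To analyze the thief, run its model on a random input $x$, and answer its
queries about $x$ itself with a random bit $b$. We will see that
\[
\text{error when given $b$}
\;=\;\text{error when given the true label}
\;+\;\Big(\Pr[\text{output}=b]-\tfrac12\Big).
\]
The first term on the right is small if the thief's model is accurate. The
second is what the judge measures, so it is small if the judge rejects. The
left side is the error of a predictor that never reads the label of its input,
and such a predictor is a self-corrector.

\subsection{Connection to Previous Works}

\paragraph{Proofs of ownership.}
The framework, the dichotomy and its easy direction are due to~\cite{CGZ}. So
is the idea of running the thief with the label of its input overwritten. Our
contribution is the submatrix scheme and its analysis. We know of no other
proof of the dichotomy.

\paragraph{Watermarks and backdoors.}
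Adi et al.~\cite{Adi} watermark classifiers with randomly labeled triggers, and
Goldwasser et al.~\cite{GSVV} remove backdoors by self-correction in the spirit
of~\cite{BLR}. Recent work treats zero-knowledge verification of
watermarks~\cite{KFMO} and defenses against distillation~\cite{GMS}; neither is
needed here.

\paragraph{Classical ingredients.}
Our soundness argument is of the kind that makes Naor's commitment
binding~\cite{Naor}: a short seed cannot explain a long random string. The
identity above is a variant of Yao's passage from distinguishing to
predicting~\cite{Yao82}. It is close in spirit to bounding generalization error
by the fit to random labels~\cite{RATT}. Computing $f(x)$ without querying $x$
is known as autoreducibility or coherence~\cite{Tra,Yao90}. We fix one set of
coins for all models as Adleman does~\cite{Adl}.

\paragraph{Organization.}
Section~\ref{sec:defs} gives the definitions. Section~\ref{sec:results} states
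the results and proves the easy direction. Section~\ref{sec:proof} proves the
hard direction, and Section~\ref{sec:discuss} discusses its limits.

\section{Proofs of Ownership and Self-Correctors}\label{sec:defs}

Let $\lambda$ be the security parameter and let $\lambda\le d\le\poly(\lambda)$.
A class $\cM$ consists, for each $\lambda$, of circuits
$\{0,1\}^d\to\{0,1\}$ with descriptions of $s=\poly(\lambda)$ bits. A subclass
is \emph{non-negligible} if the fraction of $\cM$ that it contains is not
negligible. Adversaries and correctors are \emph{efficient} if they are
randomized circuits of polynomial size; all our reductions are uniform.

We write ``w.o.p.'' for ``with probability $1-\negl(\lambda)$''. Statements
about all models, points or indices refer to any choice of one per $\lambda$, so
their negligible bounds hold uniformly. An \emph{inverse polynomial} is an
efficiently computable parameter in $[1/\poly(\lambda),1]$.

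\paragraph{Similarity relations.}
Let $\Delta(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$, and write
$f\approx_\eps g$ if $\Delta(f,g)\le\eps$. Next, fix $f$, and let a function
$f'$ and a point $z$ be jointly distributed. We say that $f'$ is
\emph{evasive from $z$} if for every efficient $\cA$,
\[
\Pr\big[x\leftarrow\cA^{f',f}(z):\ f'(x)\ne f(x)\ \wedge\ x\ne z\big]
\le\negl(\lambda).
\]
The \emph{evasive difference} relation $f'\ev f$ says that this holds for every
fixed $z$. It implies that $\mathbb E\,\Delta(f',f)$ is negligible, since $\cA$
may output a random point.

\subsection{Proofs of ownership}

A proof of ownership consists of three probabilistic polynomial-time
algorithms. The setup $\cG$ samples public parameters $p$. The marking algorithm
$\cW(p,M)$ outputs $(M',w)$. The judge $\cT^h(p,w)$ queries a function $h$ and
accepts or rejects.

\begin{definition}[Soundness]
For every function $h$ fixed before $p$, every $M\in\cM$ and every efficient
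$\cA$, w.o.p.\ $\cT^h(p,\cA(p,M))$ rejects.
\end{definition}

We allow $h\notin\cM$, as the proof of \cite[Theorem~3.1]{CGZ} does.

\begin{definition}[Quality preservation with respect to $\approx$]
For every $M\in\cM$, w.o.p.\ $M'\approx M$. For the relation $\ev$, this means
that $M'$ is evasive from every fixed point and from every query of the judge
(the $i$th query of $\cT^h(p,w)$, for any fixed $i$ and $h$).
\end{definition}

\begin{definition}[Unremovability with respect to $\approx$]
A thief $\cR^{M'}(p)$ outputs a circuit with $M'$-gates, computing a function
$M''$. It \emph{wins} if $M''\approx M'$ and $\cT^{M''}(p,w)$ rejects. We require
that for every efficient $\cR$ and inverse polynomial $\delta$, the models on
which $\cR$ wins with probability at least $\delta$ form a negligible fraction
of $\cM$.
\end{definition}

A scheme is \emph{secure at distance $\eps$} if it is sound, quality preserving
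with respect to $\ev$, and unremovable with respect to $\approx_\eps$.

\subsection{Self-correctors}

\begin{definition}[Correctable canonicalization]
An efficient oracle algorithm $C$ is a correctable canonicalization for $\cF$
with respect to $(\approx^\uparrow,\approx^\downarrow)$ if each $f\in\cF$ has an
$\bar f\approx^\uparrow f$ such that w.o.p.\ $C^{f'}(z)=\bar f(z)$, for all
$f'\approx^\downarrow f$ and all $z$. When $\approx^\downarrow$ is $\ev$, this
must hold whenever $f'$ is evasive from $z$.
\end{definition}

A canonicalization \emph{at distance $\eps$} is one with respect to
$(\approx_\eps,\ev)$.

\paragraph{Discussion.}
We have made two quantifiers explicit. First, the point $z$ may depend on $f'$.
The definitions in~\cite{CGZ} speak of every point, and the proofs there apply
them at the judge's queries, which do depend on $M'$. If only fixed points
counted, then returning $f'(z)$ would be a canonicalization for every class,
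and the hard direction would be trivial. (The adversary that flips the first
bit of its input shows that any fixed point is corrupted with negligible
probability.) Our reading demands more of both the scheme and the corrector
that we construct. In particular, the corrector must be right at a corrupted
point.

Second, a thief breaks unremovability by winning on a non-negligible subclass,
and it says nothing about the other models. The dichotomy therefore refers to
such subclasses. Our corrector handles every model on which the thief wins, and
so all of $\cM$ if the thief wins on all of $\cM$.

\section{Result Statements: Ownership vs.\ Self-Correction}\label{sec:results}

We start with the easy direction, \cite[Theorem~3.1]{CGZ}, and include
essentially the original argument for completeness.

\begin{theorem}\label{thm:easy}
Let $C$ be a correctable canonicalization for $\cF\subseteq\cM$ with respect to
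$(\approx^\uparrow,\approx^\downarrow)$. Let $(\cG,\cW,\cT)$ be sound and quality
preserving with respect to $\approx^\downarrow$. Consider the thief that picks
coins for $C$ and outputs $M''=C^{M'}$. For every $M\in\cF$, w.o.p.\ the judge
rejects $M''$. Moreover, at each point, w.o.p.\ $M''$ agrees with
$\bar M\approx^\uparrow M$.
\end{theorem}
\begin{proof}
Run the judge on $\bar M$ with the honest witness $w$. Since $\bar M$ is fixed
before $p$, soundness says that it rejects w.o.p. If $z$ is one of its queries,
or a fixed point, then quality preservation and the guarantee of $C$ give
$M''(z)=\bar M(z)$ w.o.p. By a union bound over the queries, w.o.p.\ the judge's
run on $M''$ is the same as its run on $\bar M$.
\end{proof}

When $\approx^\downarrow$ is an ordinary relation between functions, taking the
majority of $O(d)$ runs of $C$ makes $M''=\bar M$ everywhere, w.o.p.

The hard direction is the following.

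\begin{theorem}\label{thm:main}
For every inverse polynomial $\eta$ there is a proof of ownership, the same for
all classes, that is sound against unbounded adversaries, is quality preserving
with respect to $\ev$, and has the following property.

Let $\eps\ge0$, let $\delta$ be an inverse polynomial, and let $\cR$ be an
efficient thief. Let $\cM_\delta\subseteq\cM$ be the models on which $\cR$ wins
with probability at least $\delta$ with respect to $\approx_\eps$. Then $\cR$ can
be converted in probabilistic polynomial time into a circuit $C$ that w.o.p.\ is
a correctable canonicalization for $\cM_\delta$ at distance $\eps+\eta$. The
circuit does nothing but run $\cR$ and the models it outputs
$\poly(s,\lambda,1/\delta,1/\eta)$ times and compare the results.
\end{theorem}

This gives \cite[Theorem~3.3]{CGZ} with no assumption, with $\eps$ in place of
$3\eps$, and without the restriction $\eps<1/3$. It also gives
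\cite[Theorem~3.2]{CGZ}, which concerns thieves with $M''\ev M'$. By Markov's
inequality such a thief has $M''\approx_\eta M'$ w.o.p., so it yields a
canonicalization at distance $2\eta$, an arbitrary inverse polynomial.

Together the two theorems give the dichotomy. Taking $\eta=\eps/2$ below
recovers the $\Theta(\eps)$ form of \cite[Corollary~3.4]{CGZ}.

\begin{corollary}\label{cor:dich}
Let $\cM$ be any class and let $\eta<\eps$ be inverse polynomials.
\begin{enumerate}
\item If no non-negligible subclass has a canonicalization at distance
$\eps+\eta$, then $\cM$ has a proof of ownership that is secure at distance
$\eps$.
\item If some non-negligible subclass has a canonicalization at distance
$\eps-\eta$, then $\cM$ has no such proof of ownership.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 is the contrapositive of Theorem~\ref{thm:main}. For part 2, take any
sound and quality preserving scheme, and the thief of Theorem~\ref{thm:easy}.
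For $M$ in the subclass, $\Delta(M'',\bar M)$ and $\Delta(M,M')$ have negligible
expectation, and $\Delta(\bar M,M)\le\eps-\eta$. By Markov's inequality and the
triangle inequality, w.o.p.\ $M''\approx_\eps M'$. So the thief wins w.o.p.
\end{proof}

\section{The Proof of Ownership}\label{sec:proof}

This section proves Theorem~\ref{thm:main}.

\subsection{High-Level Overview}

Let $f_{x\to b}$ denote $f$ with its value at $x$ set to $b$. For a deterministic
oracle algorithm $B$ and a bit $b$, define the \emph{blinded} algorithm $B_b$ by
\[
B_b^f(x)=B^{f_{x\to b}}(x).
\]
It answers queries to its own input with $b$, and forwards all others to $f$.

After checking soundness and quality preservation, we show that every blinded
algorithm is a canonicalization, and that blinding a winning thief costs almost
no accuracy.

Our one tool is the bounded differences inequality~\cite{McD}. Let $S$ be a
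function of $n$ independent random variables, such that changing any one of them
changes $S$ by at most $c$. Then each of the events $S\ge\mathbb ES+\gamma$ and
$S\le\mathbb ES-\gamma$ has probability at most $\exp(-2\gamma^2/(nc^2))$. For an
average of $n$ independent bits this is Hoeffding's bound $e^{-2\gamma^2n}$.

\subsection{The Construction}

Write each input as a pair $(u,v)$ of strings of lengths $\lfloor d/2\rfloor$
and $\lceil d/2\rceil$, viewed as a row and a column. Set
\[
\gamma=\eta/7,\qquad m=\lceil d/\gamma^2\rceil,\qquad
\mu=m^2\,2^{-\lfloor d/2\rfloor}=\negl(\lambda).
\]

\paragraph{The setup $\cG$.}
Output a uniformly random matrix $p\in\{0,1\}^{m\times m}$.

\paragraph{The marking algorithm $\cW$.}
The witness $w$ consists of independent uniform rows $u_1,\dots,u_m$ and columns
$v_1,\dots,v_m$. The triggers are $x_{ij}=(u_i,v_j)$. Set $M'(x_{ij})=p_{ij}$,
and let $M'=M$ elsewhere. If triggers coincide, use the first pair $(i,j)$.

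\paragraph{The judge $\cT$.}
The \emph{score} of $h$ is the fraction of pairs $(i,j)$ with $h(x_{ij})=p_{ij}$.
Accept if the score is at least $\frac12+\gamma$.

\medskip
The triggers are distinct w.o.p., and then $M'$ has score $1$ and is accepted.

\begin{lemma}[Soundness]\label{lem:sound}
For every fixed $h$, w.o.p.\ over $p$ there is no witness that makes the judge
accept $h$.
\end{lemma}
\begin{proof}
For fixed $w$ the score is an average of $m^2$ independent fair bits. So the
judge accepts with probability at most $e^{-2\gamma^2m^2}\le e^{-2md}$. There are
only $2^{md}$ witnesses.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
Fix $M$, $p$ and a deterministic algorithm $A$ that makes at most $q$ queries.
Each of the following holds except with probability $q\mu$ over $w$.
\begin{enumerate}
\item[(a)] For a fixed $z$, the runs $A^{M'}(z)$ and $A^M(z)$ receive the same
answers.
\item[(b)] For $z=x_{ij}$, the runs $A^{M'}(z)$ and $A^{M_{z\to p_{ij}}}(z)$
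receive the same answers.
\end{enumerate}
Consequently, the scheme is quality preserving with respect to $\ev$.
\end{lemma}
\begin{proof}
For (b), condition on $u_i$ and $v_j$, which determines the second run. The two
oracles can differ only at triggers $x_{k\ell}$ with $(k,\ell)\ne(i,j)$. Each of
these has a row or a column that is still uniform, so it equals a given query
with probability at most $2^{-\lfloor d/2\rfloor}$. Take a union bound over the
queries of the second run and these triggers. Part (a) is the same argument with
no conditioning.

For quality preservation, take an adversary looking for a disagreement, fix its
coins, and let it query its own output. In both (a) and (b), the second oracle
agrees with $M$ outside $z$. So if the answers are the same in the two runs, the
adversary fails.
\end{proof}

\subsection{From a Thief to a Self-Corrector}

\begin{lemma}\label{lem:blind}
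Let $B$ be efficient and deterministic, and let $b$ be a bit. If $f'$ is evasive
from $z$, then w.o.p.\ $B_b^{f'}(z)=B_b^f(z)$. Thus $B_b$ is a correctable
canonicalization with $\bar f=B_b^f$.
\end{lemma}
\begin{proof}
If the two outputs differ, the two runs make a common query on which $f'$ and
$f$ disagree. That query is not $z$. An adversary with both oracles can perform
both runs and output it.
\end{proof}

We now merge the two stages of the thief. Given $p$ and coins $r$, let $B^f(x)$
run $\cR^f(p;r)$ and then evaluate the resulting circuit on $x$ with oracle $f$.
(A malformed circuit outputs $0$.) Then $B$ is deterministic, makes at most
$q=\poly(\lambda)$ queries, and depends only on $(p,r)$. The thief's model is
exactly $M''=B^{M'}$.

\begin{lemma}\label{lem:main}
Let $M\in\cM_\delta$. With probability at least $\delta-\negl(\lambda)$ over
$(p,r)$, there is a bit $b$ with $\Delta(B_b^M,M)\le\eps+4\gamma$.
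\end{lemma}
\begin{proof}
Fix $(p,r)$ such that the fraction $\pi$ of ones in $p$ is within $\gamma$ of
$\frac12$; this holds w.o.p. Define
\[
g_b=B_b^M,\qquad e=\Delta(B^M,M),\qquad a_b=\Pr_x[g_b(x)=b],\qquad
a=\frac{a_0+a_1}2 .
\]
None of these depends on $w$.

\emph{The identity.}
At each $x$, one of the two bits $b$ is the true label $M(x)$, and for that bit
$g_b(x)=B^M(x)$. Let $c$ be the probability over $x$ that $g_b(x)\ne M(x)$ for
the other bit, or equivalently that $g_b(x)=b$ for that bit. Then
$\Delta(g_0,M)+\Delta(g_1,M)=e+c$ and $a_0+a_1=(1-e)+c$. Eliminating $c$,
\begin{equation}\label{eq:id}
\frac{\Delta(g_0,M)+\Delta(g_1,M)}2=e+\Big(a-\frac12\Big).
\end{equation}

\emph{The thief's error bounds $e$.}
By Lemma~\ref{lem:hide}(a), the sum $\Delta(B^M,M'')+\Delta(M',M)$ has
expectation at most $(q+1)\mu$. By Markov's inequality and the triangle
inequality, w.o.p.\ over $w$,
\begin{equation}\label{eq:e}
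e\le\Delta(M'',M')+\gamma .
\end{equation}

\emph{The score bounds $a$.}
By Lemma~\ref{lem:hide}(b) and a union bound, w.o.p.\
$M''(x_{ij})=g_{p_{ij}}(x_{ij})$ for all $i,j$. In that case the score of $M''$
equals
\[
S=\frac1{m^2}\sum_{i,j}\mathbf 1\big[g_{p_{ij}}(x_{ij})=p_{ij}\big].
\]
Each trigger is uniform, so $\mathbb ES=(1-\pi)a_0+\pi a_1\ge a-\gamma$. Changing
one of the $2m$ rows and columns changes $S$ by at most $1/m$. Hence
$S\ge\mathbb ES-\gamma$ except with probability $e^{-\gamma^2m}\le e^{-d}$. So
w.o.p.\ over $w$,
\begin{equation}\label{eq:a}
a\le\mathrm{score}(M'')+2\gamma .
\end{equation}

With probability at least $\delta-\negl(\lambda)$ over $(p,r,w)$, the thief wins
and both \eqref{eq:e} and \eqref{eq:a} hold. Then $e\le\eps+\gamma$ and
$a\le\frac12+3\gamma$. By \eqref{eq:id}, one of $g_0,g_1$ is within
$\eps+4\gamma$ of $M$, and this conclusion depends only on $(p,r)$.
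\end{proof}

Lemmas~\ref{lem:blind} and~\ref{lem:main} already give a corrector that costs a
single run of the thief and its model. For each $M\in\cM_\delta$, a random choice
of $(p,r,b)$ works with probability at least $\delta/2-\negl(\lambda)$. Routine
repetition gives one circuit that works for all these models at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness and quality preservation are Lemmas~\ref{lem:sound}
and~\ref{lem:hide}. Let $t=\lceil3(s+\lambda)/(\delta\gamma^2)\rceil$. Sample $t$
independent candidates $B_b$, each from a fresh $(p,r,b)$, and $t$ uniform test
points. Let $D^f(x)$ select the first candidate that, with oracle $f$, agrees
with $f$ on the most test points, and run it on $x$. Output the blinded circuit
$C=D_0$. By Lemma~\ref{lem:blind}, it remains to bound $\Delta(C^M,M)$.

Fix $M\in\cM_\delta$ and let $\lambda$ be large. Except with probability
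$e^{-\delta t/3}$, some candidate has error at most $\eps+4\gamma$. Except with
probability $2te^{-2\gamma^2t}$, the test estimates the error of every candidate
to within $\gamma$. These probabilities sum to at most $(2t+1)e^{-s-\lambda}$, and
there are at most $2^s$ models. So w.o.p.\ $\Delta(D^M,M)\le\eps+6\gamma$ for all
$M\in\cM_\delta$.

Finally, the selection step of $D^M$ reads a fixed set of polynomially many
points. For $x$ outside this set, $C^M(x)$ selects the same candidate, which is
already blinded, so $C^M(x)=D^M(x)$. Hence
$\Delta(C^M,M)\le\eps+7\gamma=\eps+\eta$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discuss}

\paragraph{Why the quantifiers matter.}
The following examples are not used above. Let $\mathcal P$ be a pseudorandom
function family, with one model per key. No efficient algorithm can, for a
non-negligible fraction of $F\in\mathcal P$, predict $F(x)$ at a random $x$ with
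probability $0.6$ by querying other points. Indeed, trying it on $\lambda$ random
points would distinguish $F$ from a random function, for which w.o.p.\ each new
point is unqueried and each guess is a fair coin. A canonicalization at distance
$1/3$ would be such a predictor, since $F_{x\to0}$ is evasive from $x$. So by
Corollary~\ref{cor:dich}, $\mathcal P$ has a proof of ownership that is secure at
distance $1/4$.
\begin{itemize}
\item If only fixed points counted, the dichotomy would be false, since
$\mathcal P$ would also have the trivial canonicalization.
\item Add to $\mathcal P$ equally many circuits that compute $0$. The whole class
has no canonicalization at distance $1/3$, yet the thief that outputs $0$ wins on
half of it. So one must speak of subclasses.
\item Let $f(c,u)=F(u)$, where $c$ is a dummy bit. Returning $f'(1-c,u)$ is an
exact canonicalization. Now mark $F$ first and add the dummy bit afterwards, with
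a judge that queries only $c=0$. This scheme is sound, evasive from fixed points,
and unremovable at distance $1/8$. So part 2 of Corollary~\ref{cor:dich} needs
evasiveness from the judge's queries.
\item Neither our scheme nor that of~\cite{CGZ} yields a corrector that is right
at all points of $f'$ simultaneously. On the last class, the thief that outputs
$M'(1-c,u)$ defeats both schemes. But if $f'$ is $f$ with one random point $(c,u)$
flipped, then the pair of values $f'(\cdot,u)$ is independent of $F(u)$, and
correcting it would predict $F(u)$.
\end{itemize}
It remains open to characterize ownership for schemes in which one query of the
judge may reveal other marked points.

\paragraph{The cost of removing cryptography.}
Our witness has $O(d^2/\eta^2)$ bits and our judge makes $O(d^2/\eta^4)$ queries.
The scheme of~\cite{CGZ} has a $\lambda$-bit witness and $\lambda$ triggers. We
have not tried to optimize these parameters, and it would be interesting to know
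how small they can be in an unconditional scheme.

\end{document}
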